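\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Almost sure explosion of the stochastic gradient method\\
for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the stochastic gradient method with constant learning rate
$\eta$ and batch size $k$ sends the weights of a two-layer neural network to
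infinity exponentially fast, with probability one, as soon as the width and
the input dimension $d$ exceed a fixed power of $k/\eta$. This holds for
spherical inputs, from every initialization of full rank, and for the ReLU,
softplus, GELU and related activations. It covers the absolute loss with
arbitrary labels and the usual losses with noisy labels, and it persists under
small weight decay. Consequently, the exponential dependence on the training
time in known a priori generalization bounds cannot be removed. For ReLU
networks with the absolute loss, a weight decay of order $\eta/\sqrt d$
restores a bound which is uniform in time. For wide linear networks, the
transition from boundedness to explosion occurs at $\eta\asymp d^{-1/2}$. The
proof combines a volume inequality with a lower bound for online vector
balancing.
\end{abstract}

\section{Introduction}

A generalization bound for a neural network can be evaluated before training
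when the size of the trained weights can be predicted. Nguwi and Privault
\cite{NP} followed this approach for two-layer networks
$$
f(x,v,w)=w^\top\sigma(v^\top x),\qquad
v\in\real^{d\times m},\quad w\in\real^{m\times d_{\rm out}},
$$
of input dimension $d$ and width $m$, trained by the Stochastic Gradient Method
(SGM) on samples from a distribution $\rho$. Given a Lipschitz loss function
$l$, the weights $(V(T),W(T))$ obtained after $T$ steps, and independent test
data $(X_i,Y_i)_{1\le i\le n}$, let
\begin{equation}\label{gen}
\varepsilon_{\rm gen}(n,T):=\int l\big(f(x,V(T),W(T)),y\big)\rho(dx,dy)
-\frac1n\sum_{i=1}^n l\big(f(X_i,V(T),W(T)),Y_i\big).
\end{equation}
When both layers are trained with a constant learning rate $\eta$ and weight
decay $\lambda$, Propositions~3.1 and~4.1 of \cite{NP} give
\begin{equation}\label{npbound}
\E\big[|\varepsilon_{\rm gen}(n,T)|\big]
=O\left(\frac{1+(1+(1-\lambda)\eta)^{2T}}{\sqrt n}\right),
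\end{equation}
which grows exponentially in $T$ unless $\lambda\ge1$.

One might expect this growth to be an artifact of the proof. If the second
layer is frozen, the weights grow at most linearly. Along the gradient flow of
a nonnegative loss, they grow at most like the square root of time. For convex
Lipschitz problems, the time-averaged excess risk of SGM is eventually
$O(\eta)$ for every $\eta$, see \cite{NJLS}. In addition, constant-step SGM is
commonly described through its stationary distribution, whose existence is
proved under strong convexity or dissipativity \cite{DDB,YBVE} and is
otherwise assumed, as in \cite{Yaida}.

\medskip

We show that exponential growth does occur, and that in large networks it is
the rule. Consider inputs which are uniform on the unit sphere, the ReLU
activation and the absolute loss. Let $k$ be the batch size, let
$0<\eta\le1$, and set $\gamma:=\eta/k$. Theorem~\ref{main} provides absolute
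constants $c,C>0$ such that, if
$$
m\ge C\gamma^{-4},\qquad d\ge C\gamma^{-8}\log(2/\gamma),\qquad
0\le\eta\lambda\le ck/d,
$$
then for \emph{every} distribution of the labels and \emph{every}
initialization with $V(0)$ of full rank,
\begin{equation}\label{headline}
\liminf_{T\to\infty}\frac1T\log\norm{V(T)}\ge\frac{ck}{d}
\qquad\mbox{almost surely.}
\end{equation}
The labels may be noiseless, or identically zero, and the initial weights may
be arbitrarily small. No rare event is needed to start the growth, as it holds
with high probability at polynomial times. The theorem also covers the
softplus, GELU, SiLU and leaky ReLU activations, and the square, Huber,
logistic and cross-entropy losses with noisy labels.

In Proposition~\ref{genprop} we deduce that the expected risk and
$\sqrt n\,\E[|\varepsilon_{\rm gen}(n,T)|]$ grow exponentially for the data
model, activation and loss used in the simulations of \cite{NP}, once the
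network is large enough and $\lambda$ is small. We also show there that
$\lambda\ge2\eta/\sqrt d$, instead of $\lambda\ge1$, gives a bound which is
uniform in time. Proposition~\ref{linear} shows that a condition on the size of
the network is necessary, and finds the order of the critical learning rate for
wide linear networks.

\medskip

The proof studies the volume spanned by $r$ columns of $V(t)$. A sample can
reduce its logarithm by only $O(r/d)$ on average, because the input is nearly
orthogonal to these columns. The sample increases the volume unless the
corresponding output weights are small. To keep them small, the algorithm has
to balance a sequence of random vectors in $\real^r$ using one coefficient per
vector, namely the residual. No choice of coefficients which often stay away
from zero does this well enough. The resulting gain is of order
$\gamma^4r^2/d$ per sample, and it prevails when $r\gg\gamma^{-4}$. Since the
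argument applies to all such coefficients, the labels play no role.

\medskip

The instability results for SGM known to us are of a different kind. They
concern learning rates which are large relative to the curvature of a quadratic
or linearized problem \cite{WME,GSZ}, or the Lyapunov exponent at a fixed point
\cite{ZLGU}. Growth of the weights over long training runs has been observed
experimentally \cite{Dohare}. In the other direction, recent works prove
boundedness for two-layer networks under strong regularization \cite{GNS},
boundedness for linear networks under restrictions on the step sizes
\cite{NBRT}, and convergence at large step sizes under a margin condition
\cite{EMTV}. We know of no earlier global divergence theorem which holds for
arbitrary labels and generic initializations.

Several of our ingredients come from earlier work. Gradient flow conserves the
imbalance between layers \cite{DHL}, and finite stochastic steps break this
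conservation law at second order \cite{Kunin,ZLU}. We use this in
Section~\ref{sec:linear}. The use of volumes to bound Lyapunov exponents is
classical for random matrix products \cite{BL}. Lemma~\ref{balance} is a
version of the quadratic potential argument for online vector balancing, see
\cite{Spencer,BS}, and the metric in Lemma~\ref{metric} is a regularized form
of the scatter matrices of \cite{Maronna,Tyler}.

\medskip

Section~\ref{sec:prelim} presents the dynamics and our assumptions, and
Section~\ref{sec:balance} contains the balancing estimates. The main theorem is
proved in Section~\ref{sec:growth} and applied to the generalization error in
Section~\ref{sec:gen}. Section~\ref{sec:linear} treats the linear activation
and lists the questions left open.

\section{Preliminaries and notation}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}$,
$\norm{\cdot}_F$, $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear
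norms. The order on symmetric matrices is denoted by $\preceq$.

\subsubsection*{Spherical estimates}

Let $U$ be uniform on $S^{d-1}$ and let $\xi:=(U_1,\ldots,U_r)$, where
$d\ge2r+8$. The density of $\xi$ is proportional to
$(1-|x|^2)_+^{(d-r-2)/2}$, and $|\xi|^2$ has the
${\rm Beta}(r/2,(d-r)/2)$ distribution. Hence
\begin{equation}\label{beta}
\E\left[\left(\frac{|\xi|^2}{1-|\xi|^2}\right)^2\right]
=\frac{r(r+2)}{(d-r-2)(d-r-4)}\le\frac{12r^2}{d^2}.
\end{equation}
We will use the cap bound $\P(|U_1|\ge s)\le2e^{-ds^2/2}$, see \cite{Ball}.
For $A\succeq0$ we have $\E[(U^\top AU)^2]\le3(\tr A/d)^2$, so the
Paley--Zygmund inequality gives
\begin{equation}\label{pz}
\P\big(U^\top AU\ge\tfrac12\E[U^\top AU]\big)\ge\tfrac1{12}.
\end{equation}
Finally, $\kappa_d:=\E[|U_1|]$ satisfies $d\kappa_d^2\ge2/\pi$, and
$d\kappa_d^2\le3/4$ for $d\ge3$.

\subsubsection*{SGM dynamics}

Fix $k\ge1$, $\eta\in(0,1]$ and $\lambda\ge0$, and let $\gamma:=\eta/k$. From
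now on $(X_s,Y_s)_{s\ge1}$ denotes the training sequence. It is i.i.d.\ with
distribution $\rho$ and generates the filtration $(\G_s)_{s\ge0}$. Step $t$
uses the samples $s\in I_t:=\{kt+1,\ldots,kt+k\}$. For $s\in I_t$ define the
residual $g_s$ and the vector $h_s$ by
$$
g_s:=-\nabla l\big(f(X_s,V(t),W(t)),Y_s\big),\qquad
h_s:=\gamma\,D\big(V(t)^\top X_s\big)W(t)g_s,
$$
where $D(y):={\rm Diag}(\sigma'(y))$ and $\nabla l$ is a fixed measurable
choice of gradient or subgradient in the first variable. The dynamics is
\begin{equation}\label{sgm}
\left\{
\begin{array}{l}
\displaystyle V(t+1)=(1-\eta\lambda)V(t)+\sum_{s\in I_t}X_sh_s^\top,\\[3ex]
\displaystyle W(t+1)=(1-\eta\lambda)W(t)
+\gamma\sum_{s\in I_t}\sigma\big(V(t)^\top X_s\big)g_s^\top.
\end{array}
\right.
\end{equation}
The initial weights are deterministic unless stated otherwise. Random initial
weights are independent of the data and are handled by conditioning.

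\begin{assumption}\label{ass}
Let $(X,Y)\sim\rho$. For some $p\in(0,1]$, the following conditions hold.
\begin{itemize}
\item The input $X$ lies on $S^{d-1}$, and its density with respect to the
uniform distribution takes values in $[p,1/p]$.
\item The activation $\sigma$ is Lipschitz and has a linear odd part: for some
$\alpha\ge1$,
\begin{equation}\label{odd}
\sigma(y)-\sigma(-y)=\alpha y,\qquad y\in\real.
\end{equation}
\item The residuals do not die out: there is a unit vector
$e\in\real^{d_{\rm out}}$ such that for all $x\in S^{d-1}$ and
$z,\mu\in\real^{d_{\rm out}}$,
\begin{equation}\label{persist}
\P\big(|\mu\cdot\nabla l(z,Y)|\ge p\,|\mu\cdot e|\ \big|\ X=x\big)\ge p.
\end{equation}
\end{itemize}
\end{assumption}

Relation~\eqref{odd} holds for the ReLU, leaky ReLU, softplus, GELU, SiLU and
identity functions. It implies $\sigma'(y)+\sigma'(-y)=\alpha$ for almost every
$y$. When $d_{\rm out}=1$, Condition~\eqref{persist} reads
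$\P(|l'(z,Y)|\ge p\mid X=x)\ge p$. It holds in the following cases.
\begin{enumerate}
\item[i)] The absolute loss $l(z,y)=|z-y|$ with arbitrary labels. Throughout,
we choose $l'(y,y)\in\{-1,1\}$, so that $|g_s|=1$.
\item[ii)] A convex scalar loss with noisy labels, in the sense that for some
$z_0=z_0(x)$ both events $\{l'(z_0,Y)\ge p\}$ and $\{l'(z_0,Y)\le-p\}$ have
conditional probability at least $p$. Here \eqref{persist} follows from the
monotonicity of $l'$. This includes the square, Huber, hinge and logistic
losses.
\item[iii)] The cross-entropy loss, when two fixed classes $i,j$ both have
conditional probability at least $p$. The gradients for these two labels differ
by $\pm(e_i-e_j)$, so we may take $e=(e_i-e_j)/\sqrt2$.
\end{enumerate}
In particular, the centered softplus activation and the Huber loss with bounded
noisy labels satisfy both Assumption~\ref{ass} and the conditions of \cite{NP}.

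\section{Online balancing bounds}\label{sec:balance}

Our first lemma bounds from below a sum $\sum_sa_su_s$ of random vectors whose
directions are spread over $\real^r$. The coefficient $a_s$ may depend on $u_s$
and on the past.

\begin{lem}\label{balance}
Let $K\ge1$, $\tau>0$ and $s_1\ge r\ge2K+1$. Let $\nu$ be a stopping time, and
let $\beta_s=\beta_{s-1}+a_su_s$, where $\beta_0\in\real^r$ and
$(a_s,u_s)\in\real\times\real^r$ is adapted. Assume that for $1\le s\le s_1$ we
have $\tau a_s^2\le1$ on $\{\nu>s\}$, and that on $\{\nu\ge s\}$,
\begin{equation}\label{hyp}
\E\left[\frac{u_su_s^\top}{\tau+|u_s|^2}\,\Big|\,\G_{s-1}\right]
\preceq\frac KrI,\qquad
\E\big[\min(a_s^2|u_s|^2,r)\,\big|\,\G_{s-1}\big]\ge\frac rK.
\end{equation}
Then, with $c_0:=1/(32K^2)$, we have
$\P(\nu\le s_1\mbox{ or }|\beta_{s_1}|\ge c_0r)\ge c_0$.
\end{lem}

\begin{proof}
Let $\Psi_s:=\min(|\beta_s|^2,r^2)$ on $\{\nu>s\}$, and $\Psi_s:=r^2$
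otherwise. On $\{\nu\ge s\}$, set
$$
\omega:=\frac{2(\beta_{s-1}\cdot u_s)^2}{|\beta_{s-1}|^2(\tau+|u_s|^2)},
\qquad Z:=\frac12\min(a_s^2|u_s|^2,r)-\frac12,
$$
with $\omega:=0$ if $\beta_{s-1}=0$. We claim that on this event
\begin{equation}\label{psi}
\Psi_s\ge(1-\omega-1/r)\Psi_{s-1}+Z.
\end{equation}
Since $Z\le r$, the right-hand side is at most $r^2$, so we may assume that
$\nu>s$ and $\Psi_s=|\beta_s|^2$. The inequality
$2|a_s\beta_{s-1}\cdot u_s|\le\frac12a_s^2(\tau+|u_s|^2)+\omega|\beta_{s-1}|^2$
then gives
$$
|\beta_s|^2\ge(1-\omega)|\beta_{s-1}|^2+Z.
$$
This implies \eqref{psi} if $\omega\le1$ or if $\Psi_{s-1}=|\beta_{s-1}|^2$. In
the remaining case $\omega>1$ and $\Psi_{s-1}=r^2$, and the right-hand side of
\eqref{psi} is nonpositive.

By \eqref{hyp}, the conditional means of $\omega$ and $Z$ are respectively at
most $2K/r$ and at least $r/(4K)$. Therefore
$$
\E[\Psi_s\mid\G_{s-1}]\ge\Big(1-\frac{2K+1}r\Big)\Psi_{s-1}+\frac r{4K},
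$$
and this also holds on $\{\nu<s\}$, where $\Psi_s=\Psi_{s-1}=r^2$. Iterating
$s_1\ge r$ times, we find
$$
\E[\Psi_{s_1}]\ge\frac{(1-e^{-3})r^2}{4K(2K+1)}\ge2c_0r^2.
$$
As $\Psi_{s_1}\le r^2$, and $\Psi_{s_1}\le c_0^2r^2$ outside the event in the
statement, that event has probability at least $2c_0-c_0^2\ge c_0$.
\end{proof}

We will apply this to the feature vectors $\sigma(v^\top X)$. Their
distribution can be very degenerate, for instance when some columns of $v$ are
nearly parallel. The next lemma constructs a metric in which they are well
spread, with constants that do not depend on the conditioning of $v$.

\begin{lem}\label{metric}
Let $\sigma$ be as in Assumption~\ref{ass}, and let $r\ge8$,
$d\ge24r\log r$ and $\tau>0$. For every positive definite
$\Gamma_0\in\real^{r\times r}$ there is a matrix $B\in\real^{r\times r}$ such
that
\begin{equation}\label{Bnorm}
|Bw|^2\le d\,|\Gamma_0^{-1/2}w|^2,\qquad w\in\real^r,
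\end{equation}
and which has the following property. If $v\in\real^{d\times r}$ and
$G:=\Gamma_0^{-1/2}v^\top v\,\Gamma_0^{-1/2}$ satisfies
$\norm{G-I}_*\le1/\log r$, then $u:=B\sigma(v^\top U)$ satisfies
\begin{equation}\label{spread}
\E\left[\frac{uu^\top}{\tau+|u|^2}\right]\preceq\frac{2e^7+1}rI,
\qquad\P\Big(|u|^2\ge\frac r{32}\Big)\ge\frac1{24}.
\end{equation}
\end{lem}

\begin{proof}
Let $\phi(x):=\sqrt d\,\Gamma_0^{-1/2}\sigma(\Gamma_0^{1/2}x)$ and
$z:=\phi(\xi)$, which is a bounded random vector. The continuous map
$$
S\longmapsto I+\frac r2\,\E\left[\frac{zz^\top}{\tau+z^\top S^{-1}z}\right]
$$
sends the compact convex set
$\{S:I\preceq S\preceq I+\frac r{2\tau}\E[zz^\top]\}$ into itself. By
Brouwer's theorem it has a fixed point $S$. With $u_0:=S^{-1/2}\phi(\xi)$, the
fixed point equation becomes
\begin{equation}\label{fixed}
I=S^{-1}+\frac r2\,\E\left[\frac{u_0u_0^\top}{\tau+|u_0|^2}\right].
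\end{equation}
Hence the expectation in \eqref{fixed} is at most $(2/r)I$, and taking traces
gives $\tr S^{-1}\ge r/2$. The matrix $B:=\sqrt d\,S^{-1/2}\Gamma_0^{-1/2}$
satisfies \eqref{Bnorm}, because $S\succeq I$.

By rotation invariance, $\Gamma_0^{-1/2}v^\top U$ has the distribution of
$G^{1/2}\xi$, so $u$ has that of $S^{-1/2}\phi(G^{1/2}\xi)$. At the point
$G^{1/2}x$, the ratio of the density of $G^{1/2}\xi$ to that of $\xi$ is
\begin{equation}\label{ratio}
(\det G)^{-1/2}\left(\frac{1-|x|^2}{1-x^\top Gx}\right)^{(d-r-2)/2}.
\end{equation}
Let $\mathcal E$ be the set of $x\in\real^r$ whose coordinates in an
orthonormal eigenbasis of $G$ all satisfy $x_i^2\le6(\log r)/d$. The cap bound
gives $\P(\xi\notin\mathcal E)\le2/r^2\le1/r$. For $x\in\mathcal E$ we have
$|x|^2\le1/4$ and $|x^\top(G-I)x|\le6/d$. Since $\norm{G-I}_*\le1/2$, the
ratio \eqref{ratio} is then at most $e\,(1+12/d)^{d/2}\le e^7$. We use this
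comparison on $\mathcal E$ and the bound
$uu^\top/(\tau+|u|^2)\preceq I$ outside $\mathcal E$, which proves the first
part of \eqref{spread}.

Next, by \eqref{odd} we have $u(U)-u(-U)=\alpha Bv^\top U$, and
$\E[|Bv^\top U|^2]=\tr(S^{-1}G)\ge r/4$. By \eqref{pz},
$|u(U)-u(-U)|^2\ge r/8$ with probability at least $1/12$. In that case one of
$|u(U)|^2$ and $|u(-U)|^2$ is at least $r/32$, and the second part follows by
symmetry.
\end{proof}

\section{SGM growth bounds}\label{sec:growth}

We can now prove our main result.

\begin{thm}\label{main}
Under Assumption~\ref{ass}, there are constants $c_*,C_*>0$ depending only on
$p$ with the following property. Let $r$ be an integer such that
\begin{equation}\label{cond}
C_*\gamma^{-4}\le r\le\rank V(0)\qquad\mbox{and}\qquad
C_*\gamma^4r^3\log r\le d.
\end{equation}
Set $\chi:=c_*k\gamma^4r/d$, and assume that $0\le\eta\lambda\le\chi$.
\begin{enumerate}
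\item[a)] With probability one, we have
$$
\liminf_{T\to\infty}\frac1T\log\norm{V(T)}\ge\chi.
$$
\item[b)] Let $s_0>0$ be such that $s_0^r$ is the largest $r$-dimensional
volume spanned by $r$ columns of $V(0)$. For every $T\ge1$ we have
$$
\P\big(\norm{V(T)}\ge s_0e^{\chi T}\big)\ge1-\frac{C_*r}{kT}.
$$
\end{enumerate}
\end{thm}

\begin{proof}
Select $r$ columns of $V(0)$ which span the volume $s_0^r$. These columns of
$V(t)$ and the corresponding rows of $W(t)$ satisfy \eqref{sgm}, driven by the
residuals $g_s$ of the whole network. In this proof $V(t)$, $W(t)$ and $h_s$
refer to the selected neurons only. Let
$$
\Gamma_t:=V(t)^\top V(t),\qquad\delta:=\frac{\gamma^4r^3}d,\qquad
q:=\lceil r/k\rceil.
$$
We take $C_*$ large and $c_*\le1/16$. By \eqref{cond} and $\eta\le1$ we have
$r\ge\max(C_*,k)$, hence $r\le qk\le2r$, and
\begin{equation}\label{small}
d\ge C_*^2r^2\log r,\qquad\delta\le\frac1{C_*\log r},\qquad
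\frac{r^2}d\le\frac\delta{C_*},\qquad8qr\eta\lambda\le16c_*\delta\le\delta.
\end{equation}
In particular, $(1-\eta\lambda)^{2q}\ge1/2$.

\medskip\noindent
\emph{Step 1: effect of one sample on the volume.}
We split step $t$ into a multiplication of $V(t)$ by $1-\eta\lambda$, followed
by the $k$ updates $v\mapsto v+X_sh_s^\top$, $s\in I_t$. Let $v$ be the matrix
just before update $s$, which is $\G_{s-1}$-measurable. Assuming that
$\Gamma:=v^\top v$ is invertible, set
$$
\xi_s:=\Gamma^{-1/2}v^\top X_s,\qquad\zeta_s:=\xi_s+\Gamma^{-1/2}h_s.
$$
Since $|X_s|=1$, the Gram matrix after the update is
\begin{equation}\label{gram}
\Gamma'=\Gamma^{1/2}\big(I-\xi_s\xi_s^\top+\zeta_s\zeta_s^\top\big)\Gamma^{1/2}.
\end{equation}
Here $|\xi_s|$ is the length of the projection of $X_s$ on the range of $v$.
Thus $|\xi_s|<1$ almost surely, and \eqref{beta} gives
\begin{equation}\label{lossmoment}
\E\left[\left(\frac{|\xi_s|^2}{1-|\xi_s|^2}\right)^2\Big|\,\G_{s-1}\right]
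\le\frac{12r^2}{pd^2}.
\end{equation}
The matrix determinant lemma and $(I-\xi_s\xi_s^\top)^{-1}\succeq I$ yield
\begin{equation}\label{volume}
\det\Gamma'\ge(1-|\xi_s|^2)(1+|\zeta_s|^2)\det\Gamma.
\end{equation}
By induction, all these Gram matrices are almost surely invertible.

\medskip

Let $J_s:=\sum_{i\le s}(|\zeta_i|^2+|\xi_i|^2)$, and let $J:=J_{2qk}$ be its
value after $2q$ steps. In Steps 2 and 3 we prove that
\begin{equation}\label{gain}
\E[\min(J,\delta)]\ge c_1\delta,
\end{equation}
where $c_1\in(0,1]$ depends only on $p$. The only property of the initial state
that we use is the invertibility of $\Gamma_0$.

\medskip\noindent
\emph{Step 2: the output weights cannot be kept small.}
During the first $2q$ steps, and as long as $J_s<\delta$, Relation~\eqref{gram}
shows that the current Gram matrix satisfies
\begin{equation}\label{upper}
\Gamma\preceq\exp(J_s)\Gamma_0\preceq2\Gamma_0.
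\end{equation}
Over this period, update $i$ changes $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$ by
at most $2(|\zeta_i|^2+|\xi_i|^2)$ in nuclear norm, and each multiplication by
$1-\eta\lambda$ changes it by at most $4r\eta\lambda$. Hence, by \eqref{small},
\begin{equation}\label{close}
\norm{\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I}_*
\le2\delta+8qr\eta\lambda\le3\delta\le1/\log r.
\end{equation}

Set $K:=(2e^7+1)/p^4$ and $c_0:=1/(32K^2)$. In the rest of Steps 2 and 3, $e$
denotes the unit vector of \eqref{persist}. For $s\in I_t$, let
$a_s:=(1-\eta\lambda)^{-t-1}g_s\cdot e$. These variables are finite, so we can
choose $\tau>0$ such that
\begin{equation}\label{tau}
\P\Big(\max_{s\le2qk}\tau a_s^2>1\Big)\le\frac{c_0}4.
\end{equation}
Let $B$ be given by Lemma~\ref{metric} for $\Gamma_0$ and $\tau$. Define
$u_s:=B\sigma(V(t)^\top X_s)$ for $s\in I_t$, and let
$\beta_0:=BW(0)e/\gamma$ and $\beta_s:=\beta_{s-1}+a_su_s$. By \eqref{sgm},
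\begin{equation}\label{walk}
\beta_{kt}=\gamma^{-1}(1-\eta\lambda)^{-t}BW(t)e.
\end{equation}
Let $\nu$ be the first $s\ge1$ such that $J_s\ge\delta$ or $\tau a_s^2>1$.

Suppose that $s\in I_t$, $t<2q$ and $\nu\ge s$. By \eqref{close},
Lemma~\ref{metric} applies to $v=V(t)$. Since the density of $X_s$ is at most
$1/p$, the first condition in \eqref{hyp} holds. Since the density is at least
$p$, the event $|u_s|^2\ge r/32$ has conditional probability at least $p/24$.
Given $\G_{s-1}$ and $X_s$, we have $|a_s|\ge p$ with probability at least $p$,
by \eqref{persist} with $\mu=e$. Hence the second expectation in \eqref{hyp} is
at least $p^4r/768\ge r/K$. Lemma~\ref{balance} now gives
\begin{equation}\label{large}
\P\big(\nu\le kt\mbox{ or }|\beta_{kt}|\ge c_0r\big)\ge c_0,
\qquad q\le t<2q.
\end{equation}

\medskip\noindent
\emph{Step 3: proof of \eqref{gain}.}
If $\P(J\ge\delta)\ge c_0/4$, then \eqref{gain} holds with $c_1=c_0/4$.
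Otherwise, \eqref{tau} and \eqref{large} give
$\P(|\beta_{kt}|\ge c_0r)\ge c_0/2$ for $q\le t<2q$. By \eqref{Bnorm} and
\eqref{walk}, this implies
\begin{equation}\label{Wlarge}
\P\left(\gamma^2\big|\Gamma_0^{-1/2}W(t)e\big|^2\ge\frac{c_0^2\delta}{4r}\right)
\ge\frac{c_0}2,\qquad q\le t<2q.
\end{equation}
Let $H_s:=\min(|\Gamma_0^{-1/2}h_s|^2,\delta/r)$. On $\{J<\delta\}$,
Inequality~\eqref{upper} gives
$$
|\zeta_s|^2+|\xi_s|^2\ge\tfrac12|\zeta_s-\xi_s|^2
\ge\tfrac14|\Gamma_0^{-1/2}h_s|^2,\qquad s\le2qk.
$$
Also, $\sum_{s\le2qk}H_s\le4\delta$ always holds. Therefore
\begin{equation}\label{JH}
\min(J,\delta)\ge\frac14\sum_{s\le2qk}H_s.
\end{equation}

For $s\in I_t$ we have $\Gamma_0^{-1/2}h_s=M(X_s)g_s$, where
$M(x):=\gamma\Gamma_0^{-1/2}D(V(t)^\top x)W(t)$. The columns of $V(t)$ are
nonzero, so by \eqref{odd}, for almost every $x\in S^{d-1}$,
$$
M(x)e+M(-x)e=\alpha\gamma\,\Gamma_0^{-1/2}W(t)e.
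$$
Thus $|M(x)e|\ge\frac\gamma2|\Gamma_0^{-1/2}W(t)e|$ on at least half of the
sphere, and $X_s$ falls in this set with conditional probability at least
$p/2$. Next, if $M:=M(X_s)$ satisfies $Me\ne0$, we apply \eqref{persist} to
$\mu:=M^\top Me/|Me|$. As $|Mg_s|\ge|\mu\cdot g_s|$ and $\mu\cdot e=|Me|$, we
obtain $|Mg_s|\ge p|Me|$ with probability at least $p$ given $\G_{s-1}$ and
$X_s$. Together with \eqref{Wlarge}, this gives
$$
\E[H_s]\ge\frac{c_0}2\cdot\frac{p^2}2\cdot\frac{p^2c_0^2\delta}{16r},
\qquad s\in I_t,\quad q\le t<2q.
$$
There are $qk\ge r$ such indices. Hence \eqref{gain} follows from \eqref{JH},
and in both cases we may take $c_1:=p^4c_0^3/256$.

\medskip\noindent
\emph{Step 4: conclusion.}
Let
$$
L:=2\sum_{s\le2qk}\frac{|\xi_s|^2}{1-|\xi_s|^2}+8qr\eta\lambda,
\qquad Z:=\frac12\min(J,\delta)-L.
$$
We have
$$
\sum_{s\le2qk}\log(1+|\zeta_s|^2)
\ge\log\Big(1+\sum_{s\le2qk}|\zeta_s|^2\Big)
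\ge\frac12\min(J,\delta)-\frac12\sum_{s\le2qk}|\xi_s|^2.
$$
Weight decay lowers the logarithm of the determinant by at most
$4r\eta\lambda$ per step. By \eqref{volume} and $-\log(1-x)\le x/(1-x)$, we
obtain
\begin{equation}\label{block}
\log\frac{\det\Gamma_{2q}}{\det\Gamma_0}\ge Z,\qquad
\min_{t\le2q}\log\frac{\det\Gamma_t}{\det\Gamma_0}\ge-L.
\end{equation}
By \eqref{small} and \eqref{lossmoment},
$\E[L^2]^{1/2}\le(28/(C_*\sqrt p)+16c_*)\delta$. This is at most $c_1\delta/4$
if $C_*$ is large and $c_*$ is small. With this choice,
$\E[Z]\ge c_1\delta/4$ and $\E[Z^2]\le\delta^2$.

Let $Z_j,L_j$ be the corresponding variables for the $j$-th block of $2q$
steps. By the Markov property of the whole network, the same estimates hold
conditionally on the earlier blocks. Let $\mathcal M_b$ be the martingale part
of $Z_1+\cdots+Z_b$. With $b:=\lfloor T/(2q)\rfloor$, \eqref{block} gives
$$
2r\log\frac{\norm{V(T)}}{s_0}\ge\log\frac{\det\Gamma_T}{\det\Gamma_0}
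\ge\frac{c_1\delta b}4+\mathcal M_b-L_{b+1}.
$$
The increments of $\mathcal M_b$ and the variables $L_b$ have second moments at
most $\delta^2$. Hence $(\mathcal M_b-L_{b+1})/b\to0$ almost surely, by the
strong law for martingales and the Borel--Cantelli lemma. Also, Chebyshev's
inequality gives
$\P(\mathcal M_b-L_{b+1}<-c_1\delta b/8)\le256/(c_1^2b)$. If $b\ge1$, then
$b\ge kT/(8r)$, so that $c_1\delta b/(16r)\ge\chi T$ when $c_*\le c_1/128$.
Both assertions follow for $C_*$ large enough, since the bound in b) is
trivial when $b=0$.
\end{proof}

The smallest admissible choice $r=\lceil C_*\gamma^{-4}\rceil$ gives
\eqref{headline}. When $d$ and $m$ are large and $V(0)$ has full rank, we can
take $r$ of order $(d/(\gamma^4\log d))^{1/3}$. Explosion then occurs for all
\begin{equation}\label{lambdalow}
\lambda\le c\,\gamma^{5/3}d^{-2/3}(\log d)^{-1/3},
\end{equation}
where $c>0$ depends only on $p$. Theorem~\ref{main} also shows that every
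stationary distribution of \eqref{sgm} is carried by $\{\rank V<r\}$, since the
chain tends to infinity from all other states.

\begin{remark}
Isotropy is not essential. Theorem~\ref{main} remains true for inputs $AX$,
where $X$ is as in Assumption~\ref{ass} and $A\in\real^{d\times d}$ has singular
values in $[p,1]$. Indeed, let $\Sigma:=A^\top A$ and apply the proof to
$A^\top V(t)$. The preactivations keep the same form. In the rank-one updates,
$X_s$ is replaced by $\Sigma X_s/|\Sigma X_s|$ and $h_s$ is multiplied by
$|\Sigma X_s|\in[p^2,1]$. If $E$ is the range of $v$ and $P_{\Sigma E}$ is the
orthogonal projection on $\Sigma E$, then
$$
\frac{|\xi_s|^2}{1-|\xi_s|^2}
\le\frac{|P_{\Sigma E}X_s|^2}{p^4\dist(X_s,\Sigma^{-1}E)^2}.
$$
By the Cauchy--Schwarz inequality and the moments of the Beta distribution,
\eqref{lossmoment} holds with another constant depending only on $p$. The rest
of the proof changes only through its constants.
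\end{remark}

\section{Generalization error}\label{sec:gen}

Large weights could in principle represent a bounded function. We now rule this
out in the model used in Section~6 of \cite{NP}. In this section $X$ is uniform
on $S^{d-1}$, $d_{\rm out}=1$, $|Y|\le1$, $\sigma(y)=\max(y,0)$ and
$l(z,y)=|z-y|$. The entries of $V(0)$ and $W(0)$ are independent nondegenerate
Gaussian variables, as in He initialization. We let $\mathcal R(T)$ denote the
integral in \eqref{gen}, and the test data are independent of the trained
weights.

\begin{prop}\label{genprop}
In the above setting, the following holds for every distribution of the labels.
\begin{enumerate}
\item[a)] Assume that $\eta\le1/64$, that \eqref{cond} holds with $m$ in place
of $\rank V(0)$, and that $\eta\lambda\le\chi$. There are $c>0$ and $T_0$ such
that for all $T\ge T_0$ and $n\ge1$,
$$
\E[\mathcal R(T)]\ge c\,e^{2\chi T}\qquad\mbox{and}\qquad
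\E\big[|\varepsilon_{\rm gen}(n,T)|\big]\ge\frac{c\,e^{2\chi T}}{\sqrt n}.
$$
\item[b)] If $2\eta/\sqrt d\le\lambda\le1/\eta$, then for all $T\ge0$ and
$n\ge1$,
$$
\E\big[|\varepsilon_{\rm gen}(n,T)|\big]\le\frac1{\sqrt n}
\left(1+\frac4{\lambda d^{1/4}}
+\frac{\E\big[\norm{V(0)}_F^2+\sqrt d\,|W(0)|^2\big]}{2d^{3/4}}
e^{-\eta\lambda T/2}\right).
$$
\end{enumerate}
\end{prop}

\begin{proof}
$a)$ We first bound the fluctuations of the loss of a fixed nonzero network
$f:=f(\cdot,v,w)$. Let $N:=\norm v_F^2+|w|^2$, $\ell:=|f(X)-Y|$ and
$\bar\ell:=\E[\ell]$. The function $f$ is $N/2$-Lipschitz, and
$f(x)-f(-x)=(vw)\cdot x$. On any great circle through $x$, the range of $f$
contains an interval of length $h:=|(vw)\cdot x|$, and so it contains a value
at distance at least $h/4$ from $\{-\bar\ell,\bar\ell\}$. Hence
$\big||f|-\bar\ell\big|\ge h/8$ on an arc of length $h/(2N)$. Averaging over
the great circles through $x$ and then over $x$, and using
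$\big|\ell-|f(X)|\big|\le1$, we obtain
\begin{equation}\label{fluct}
\E\big[|\ell-\bar\ell|\big]\ge\frac{|vw|^2}{32\pi dN}-1.
\end{equation}

Next, let $(v',w')$ be obtained from $(v,w)$ by one step, using the samples
$1,\ldots,k$. With $\sigma_i:=\sigma(v^\top X_i)$ and $D_i:=D(v^\top X_i)$, we
have
$$
v'w'=(1-\eta\lambda)^2vw
+(1-\eta\lambda)\gamma\sum_ig_i\big(v\sigma_i+|D_iw|^2X_i\big)
+\gamma^2\sum_{i,j}g_ig_j(D_iw\cdot\sigma_j)X_i.
$$
Let $\mu:=\E[g_1X_1]$ and $\psi:=g_1X_1-\mu$. Then $|\mu|\le\kappa_d$,
$|\psi|\le2$ and $\E[|\psi|^2]\le1$. Terms which do not involve the first
sample contribute zero to $\E[\psi\cdot v'w']$. Since $g_1^2=1$, we have
$$
\E[\psi\cdot g_1v\sigma_1]=\E[|\sigma_1|^2]-(v^\top\mu)\cdot\E[g_1\sigma_1]
\ge\frac12\Big(\frac1d-\kappa_d^2\Big)\norm v_F^2\ge\frac{\norm v_F^2}{8d}
$$
and $\E[|D_1w|^2\psi\cdot g_1X_1]\ge(1-\kappa_d)|w|^2/2\ge|w|^2/8$. Set
$\Xi:=\norm v_F^2/d+|w|^2$. Fewer than $2k$ terms of the double sum involve the
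first sample, and each contributes at most
$2\gamma^2|w|\norm v_F/\sqrt d\le\gamma^2\Xi$ in absolute value. Therefore
$$
\E[|v'w'|^2]^{1/2}\ge\E[\psi\cdot v'w']
\ge\gamma\Xi\Big(\frac1{16}-2\eta\Big)\ge\frac{\gamma N}{32d}.
$$
We also have $\norm{v'}_F^2+|w'|^2\le4N$.

Let $\Delta_T$ be the left-hand side of \eqref{fluct} for the network at time
$T$. The preceding estimates give
$\E[\Delta_{T+1}]\ge c'\gamma^2d^{-3}\E[\norm{V(T)}^2]-1$ for an absolute
constant $c'>0$. By Theorem~\ref{main}-$b)$, conditionally on the
initialization, $\E[\norm{V(T)}^2]\ge\frac12\E[s_0^2]e^{2\chi T}$ for
$T\ge2C_*r$. It remains to note that $\mathcal R(T)\ge\Delta_T/2$, because the
loss is nonnegative, and that
$\E[|\varepsilon_{\rm gen}(n,T)|]\ge\E[\Delta_T]/\sqrt{8n}$. The last bound
follows from symmetrization and Khintchine's inequality, which give
$$
\E\Big[\Big|\sum_{i=1}^nZ_i\Big|\Big]
\ge\frac1{\sqrt8}\,\E\Big[\Big(\sum_{i=1}^nZ_i^2\Big)^{1/2}\Big]
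\ge\sqrt{\frac n8}\,\E[|Z_1|]
$$
for i.i.d.\ centered random variables $Z_i$.

\medskip\noindent
$b)$ We have $g_sf(X_s)=g_sY_s-|f(X_s)-Y_s|\le1$. Expanding the squares in
\eqref{sgm} and using $y\sigma'(y)=\sigma(y)$, we find
\begin{align*}
\E[\norm{v'}_F^2]&\le(1-\eta\lambda)^2\norm v_F^2+2\eta+\eta^2|w|^2,\\
\E[|w'|^2]&\le(1-\eta\lambda)^2|w|^2+2\eta+\eta^2\norm v_F^2/d.
\end{align*}
Since $(1-\eta\lambda)^2+\eta^2/\sqrt d\le1-\eta\lambda/2$, the quantity
$F_t:=\norm{V(t)}_F^2+\sqrt d\,|W(t)|^2$ satisfies
$\E[F_{t+1}]\le(1-\eta\lambda/2)\E[F_t]+4\eta\sqrt d$. Hence
$$
\E[F_T]\le e^{-\eta\lambda T/2}\E[F_0]+8\sqrt d/\lambda.
$$
Given the weights, the $L^2(\rho)$ norm of the loss is at most
$1+|W(T)|\norm{V(T)}_F/\sqrt d\le1+F_T/(2d^{3/4})$. We conclude by bounding the
conditional variance of the empirical mean in \eqref{gen}, as in
Proposition~4.1 of \cite{NP}.
\end{proof}

For wide networks in high dimension, the weight decay needed for a bound which
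is uniform in time thus lies between the right-hand side of \eqref{lambdalow}
and $2\eta/\sqrt d$.

\section{Linear activation}\label{sec:linear}

For $\sigma(y)=y$, gradient flow conserves the whole matrix
$v^\top v-ww^\top$. Replacing the Gram matrix by this matrix removes all
first-order terms from the volume argument. This gives the order of the
critical learning rate when $m\ge d$. Part~$b)$ below uses only the second
moments of the inputs, so it also covers repeated sampling from a finite
training set.

\begin{prop}\label{linear}
Let $\sigma(y)=y$, $l(z,y)=|z-y|$, $d_{\rm out}=k=1$, $\lambda=0$ and $|X|=1$.
\begin{enumerate}
\item[a)] If $X$ is uniform, $|Y|\le1$ and $\eta\le1/\sqrt{2d}$, then for every
width and every initialization,
$$
\sup_{T\ge0}\E\big[\norm{V(T)}_F^2+|W(T)|^2\big]<\infty.
$$
\item[b)] There is an absolute constant $C$ such that, if
$\E[XX^\top]=I/d$ and $C/\sqrt{\rank V(0)}\le\eta\le1/C$, then for every
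distribution of the labels,
$$
\liminf_{T\to\infty}\frac1T\log\norm{V(T)}\ge\frac{4\eta^2}d
\qquad\mbox{almost surely.}
$$
\end{enumerate}
\end{prop}

\begin{proof}
One step reads $v'=v+\eta gXw^\top$ and $w'=w+\eta gy$, where $y:=v^\top X$ and
$|g|=1$. Since $yy^\top\preceq v^\top v$, the matrix $Q:=v^\top v-ww^\top$
satisfies
\begin{equation}\label{Q}
Q'=Q+\eta^2(ww^\top-yy^\top)\succeq(1-\eta^2)Q.
\end{equation}

\noindent
$a)$ Let $\omega_0:=|W(0)|^2$. By \eqref{Q}, $Q\succeq-\omega_0I$ at all times.
Testing this on $w$ gives $|vw|^2\ge|w|^2(|w|^2-\omega_0)$, hence
$$
|vw|\ge|w|^2-\omega_0\qquad\mbox{and}\qquad\norm v_F^2\ge|w|^2-\omega_0.
$$
Let $F:=\norm v_F^2-|w|^2/2$. We have $gf(X)\le2-|f(X)|$,
$\E[|f(X)|]=\kappa_d|vw|$ and $\eta\le\kappa_d\le1$. Therefore
$$
\E[F'-F]=\eta\,\E[gf(X)]+\eta^2|w|^2-\frac{\eta^2}{2d}\norm v_F^2
\le\eta(2+\omega_0)-\frac{\eta^2}{2d}F.
$$
Thus the mean of $F$ is bounded above uniformly in time. We conclude from
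$\norm v_F^2\le2F+\omega_0$ and $|w|^2\le\norm v_F^2+\omega_0$.

\medskip\noindent
$b)$ Let $r:=\lceil10^4/\eta^2\rceil$. For $C$ large we have $\eta\le10^{-5}$,
$r/d\le10^{-6}$ and $r<\rank V(0)$. Choose $O\in\real^{m\times r}$ with
orthonormal columns which are orthogonal to $W(0)$ and to the kernel of $V(0)$.
The pair $(V(t)O,O^\top W(t))$ follows the same recursion with the same signs
$g$, and we now denote it by $(v,w)$. Then $Q$ is positive definite at time
zero, and hence at all times by \eqref{Q}.

Let $\Gamma:=v^\top v$, $b:=\Gamma^{-1/2}w$, $\xi:=\Gamma^{-1/2}y$ and
$z:=|b|^2$. We have $z<1$, $|\xi|\le1$ and $\E[\xi\xi^\top]=I/d$. By \eqref{Q},
$$
\frac{\det Q'}{\det Q}
=\frac{(1-(1-\eta^2)z)(1-\eta^2|\xi|^2)-\eta^2(1-\eta^2)(b\cdot\xi)^2}{1-z}
\ge1-\eta^2|\xi|^2+\eta^2z(1-|\xi|^2).
$$
The right-hand side is at least $1+\eta^2z-2\eta^2|\xi|^2$, so that
\begin{equation}\label{logQ}
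\log\det Q'-\log\det Q\ge\eta^2z/2-4\eta^2|\xi|^2.
\end{equation}

It remains to show that $z$ is large compared with $r/d$ on average. We have
$z'=u^\top G^{-1}u$, where $u:=b+\eta g\xi$ and
$G:=I+\eta g(b\xi^\top+\xi b^\top)+\eta^2bb^\top$. Using
$G^{-1}\succeq2I-G$ and expanding, we obtain
$$
z'\ge|u|^2-2\eta g(u\cdot b)(u\cdot\xi)-\eta^2(u\cdot b)^2\ge z+\Delta,
$$
where $\Delta:=\eta^2|\xi|^2(1-2z)-\eta^2z^2-7\eta|b\cdot\xi|$. Let
$z_0:=10^{-3}$ and $\Psi:=\min(z,z_0)$, and note that $|\Delta|\le z_0/2$. The
increment $\Psi'-\Psi$ is at least $\Delta$ if $z\le z_0/2$, it is zero if
$z\ge2z_0$, and it is at least $\min(\Delta,0)$ otherwise. In all cases,
$$
\E[\Psi'-\Psi]\ge\frac{\eta^2r}{2d}\Big(1-\frac{2z}{z_0}\Big)
-2z_0\eta^2z-7\eta\sqrt{\frac zd}
\ge\frac{\eta^2r}{4d}-\frac{\eta^2z}{100},
$$
where we used $7\eta\sqrt{z/d}\le\eta^2r/(4d)+49z/r$ and the choice of $r$.
Together with \eqref{logQ}, this shows that the increments of
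$\log\det Q+50\Psi$ dominate bounded random variables whose conditional means
are at least $8\eta^2r/d$. The result follows from the strong law for
martingales and $\det Q\le\norm{V(t)}^{2r}$.
\end{proof}

We do not claim that the powers of $\gamma$ in Theorem~\ref{main} are optimal
for nonlinear activations, and our constants are far too large to cover the
values $d=100$, $m=1000$ and $\eta=0.01$ simulated in \cite{NP}. The gap
between the orders $d^{-2/3}$ and $d^{-1/2}$ for the critical weight decay
remains open. So do the cases of hidden biases, of bounded activations such as
$\tanh$, and of finite training sets with a nonlinear activation.

\end{document}
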